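# Maximum Principle and Second-Order Conditions for Mixed Constraints without Full Rank: An Index Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider an optimal control problem with twice continuously differentiable data, endpoint constraints, and mixed equality and inequality constraints. The Jacobian of the mixed constraints with respect to the control may lose rank along the optimal control, even on the whole time interval. We assume instead that, at the essential values of the optimal control, the Hessian associated with each singular multiplier has negative index at least equal to the corank. The admissible control sets then need not be Lipschitz in the state. Nevertheless, the maximum principle holds with a Lipschitz costate and a bounded multiplier, the maximum being taken over the closure of the points that satisfy the index condition. A Legendre-type condition and a second-order inequality hold with the same multipliers. In the second part, we prove that the condition is exact when the number of mixed equalities does not exceed the number of controls. It holds at a point if and only if the maximum principle near that point survives all $C^2$-small perturbations of the constraints. For generic smooth constraints, it is necessary and sufficient without any perturbation.

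**Keywords:** optimal control; maximum principle; mixed constraints; index of a quadratic form

## 1. Introduction

This article asks how much regularity of the mixed constraints is needed for the maximum principle in its classical form, with an absolutely continuous costate and a bounded multiplier. For twice continuously differentiable data, the answer is an inequality between the negative index of a Hessian and the corank of the Jacobian. We call it *index regularity*.

In works [1,2], global regularity was replaced by regularity along the optimal control, and the maximum was taken over the closure of the regular points. Arutyunov, Karamzin and Pereira [1] treat the two kinds of constraints differently. The endpoint constraints may degenerate, in which case the index approach [3,4] is used. The mixed constraints must have linearly independent active gradients along the minimizer. The index approach needs a finite corank, whereas a loss of rank on a time interval produces an infinite one. We avoid this obstacle by using the index at each instant separately.

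Theorem 1 gives the maximum principle and second-order conditions for index-regular minimizers, with no rank, convexity or normality assumption. Theorem 2 is the converse, for problems with no more mixed equalities than controls. It shows that index regularity is the weakest condition for the maximum principle that is stable under $C^2$-small perturbations, and that it is necessary for generic smooth constraints. Special constraints can admit a maximum principle without being index-regular. Also, we do not extend the bound of [1] on the index of the whole second variation.

The literature offers several sufficient conditions for integrable multipliers. They include full rank [6], covering [7], the Mangasarian–Fromovitz and bounded slope conditions [8], calmness with a weak basic qualification [9], and constant rank [10]. None of them holds at the origin for the constraint $u_1u_2=x$. There the rank jumps, and the distance from $0$ to the admissible set is $\sqrt{2|x|}$. This constraint is index-regular. A qualification in terms of limits of approximate multipliers is given in [11]; it is the weakest under which the asymptotic conditions used there imply the weak maximum principle. The Dubovitskii–Milyutin theory of nonregular constraints [12,13] keeps full rank for equalities and admits measures at *phase points*, where regularity fails. Conditions removing singular multipliers for one inequality are studied in [14], and an extended multiplier rule for abnormal problems is given in [15]. Theorem 1 shows that phase points of sufficiently large index require no measures.

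Several ingredients have known origins. For a single mapping with finite corank, our index inequality is the hypothesis of the second-order open mapping theorem ([5], Chapter 20). Lemma 3 is a parametric version of that theorem; see also [17]. Refined index bounds for abnormal problems with finite-dimensional image are found in [16]. The parity argument in Lemma 1 is akin to that of Kaplan and Yorke [18]. The auxiliary scalar variable in Section 4 adapts Arutyunov's perturbation method [4], and the smooth variational principle is used in the spirit of [1].

Section 2 states the problem and the definitions. Section 3 studies index regularity in finite dimensions. Section 4 contains the optimality conditions, Section 5 the converse, and Section 6 a summary.

## 2. Problem Formulation

On a fixed interval $[t_-,t_+]$, consider the problem

$$
\begin{cases}
\text{Minimize} & \varphi(p)\\
\text{subject to} & \dot x=f(x,u,t)\ \text{ for a.a. } t,\\
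& e_1(p)\le0,\quad e_2(p)=0,\\
& u(t)\in U(x(t),t)\ \text{ for a.a. } t,
\end{cases}\tag{1}
$$

where $p=(x_-,x_+)=(x(t_-),x(t_+))$, $x\in\mathbb R^n$, $n\ge1$, and

$$U(x,t):=\{u\in\mathbb R^m:\ r_1(x,u,t)\le0,\ r_2(x,u,t)=0\}.$$

The mapping $r=(r_1,r_2)$ has $q=q_1+q_2$ components, and $e=(e_1,e_2)$ has $k$ components. We also write the constraints as $r\in C_r$ and $e\in C_e$, with the obvious cones. The following is assumed throughout.

**Hypothesis 1 (H1).** *The mappings $\varphi,e,f,r$ are twice continuously differentiable.*

Controls are measurable and essentially bounded. A feasible process $(\bar x,\bar u)$ is *optimal* if $\varphi(\bar p)\le\varphi(p)$ for all feasible processes whose trajectories are uniformly close to $\bar x$.

Write $\zeta=(x,u,t)$, $\bar\zeta(t)=(\bar x(t),\bar u(t),t)$, and $\Sigma:=\{\zeta:r(\zeta)\in C_r\}$. For $\zeta\in\Sigma$, let $J(\zeta):=\{j:r^j(\zeta)=0\}$, and let $r^J$ consist of the active components. Set

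$$T(\zeta):=\ker (r^J)'_u(\zeta),\qquad d(\zeta):=|J(\zeta)|-\operatorname{rank}(r^J)'_u(\zeta),$$

$$N(\zeta):=\{\nu\in(\mathbb R^q)^*:\ \nu^j\ge0\text{ for }j\le q_1,\ \ \nu^j=0\text{ for }j\notin J(\zeta)\}.$$

A nonzero $\nu\in N(\zeta)$ with $\nu r'_u(\zeta)=0$ is called a *singular multiplier*. A point is *regular* if it has none. The symbol $\operatorname{ind}_TB$ denotes the largest dimension of a subspace of $T$ on which the quadratic form $B$ is negative definite.

Let $\Gamma$ be the closure in measure of the graph, that is, the support of the image of Lebesgue measure under $t\mapsto\bar\zeta(t)$. It is a compact subset of $\Sigma$, and $\bar\zeta(t)\in\Gamma$ for a.a. $t$.

**Definition 1.** *A point $\zeta\in\Sigma$ is index-regular if*

$$\operatorname{ind}_{T(\zeta)}\ \nu r''_{uu}(\zeta)\ \ge\ d(\zeta)$$

*for every singular multiplier $\nu$. A feasible process is index-regular if all points of $\Gamma$ are.*

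Let $\Theta(x,t)$ be the closure of the set of $u\in U(x,t)$ for which $(x,u,t)$ is index-regular. Regular points are index-regular, so $\Theta$ contains the reduced feasible set of [1,2]. Put

$$\mathcal H(x,u,\psi,t):=\langle\psi,f(x,u,t)\rangle,\qquad \mathcal L(p,\lambda):=\lambda^0\varphi(p)+\langle\lambda_1,e_1(p)\rangle+\langle\lambda_2,e_2(p)\rangle.$$

Omitted arguments refer to the reference process.

**Definition 2.** *The process $(\bar x,\bar u)$ satisfies the maximum principle if there are $\lambda=(\lambda^0,\lambda_1,\lambda_2)\ne0$, a Lipschitz function $\psi$ and $\nu\in L_\infty$ such that, for a.a. $t$,*

$$\dot\psi=-\mathcal H'_x+\nu r'_x,\tag{2}$$

$$\psi(t_-)=\mathcal L'_{x_-}(\bar p,\lambda),\qquad\psi(t_+)=-\mathcal L'_{x_+}(\bar p,\lambda),\tag{3}$$

$$\mathcal H(\bar x(t),u,\psi(t),t)\le\mathcal H(\bar x(t),\bar u(t),\psi(t),t)\quad\forall u\in\Theta(\bar x(t),t),\tag{4}$$

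$$\mathcal H'_u=\nu r'_u,\tag{5}$$

$$\lambda^0\ge0,\quad\lambda_1\ge0,\quad\langle\lambda_1,e_1(\bar p)\rangle=0,\quad\nu(t)\in N(\bar\zeta(t)).\tag{6}$$

## 3. Index Regularity

We begin with two examples.

**Example 1.** Let $q=1$, and let $r=0$, $r'_u=0$ at some point. For an equality constraint, the point is index-regular if and only if $r''_{uu}$ is indefinite. For an inequality, it is index-regular if and only if $r''_{uu}$ has a negative eigenvalue.

**Example 2.** Let $u=(A,v)$, where $A$ is a $q\times q$ matrix and $v\in\mathbb R^q$, and impose $Av=g(x,t)$. Points with $v\ne0$ are regular. If $v=0$, then $d=\dim\ker A$ and $T=\{(\delta A,\delta v):\delta v\in\ker A\}$. The form $\nu\,\delta A\,\delta v$ has index $d$ on $T$ for each $\nu\neq0$. Thus all points of $\Sigma$ are index-regular and $\Theta=U$, although the corank can be as large as $q$.

Since $\dim T-d=m-|J|$, index regularity fails exactly when there are a singular multiplier $\nu$ and a subspace $\Pi\subseteq T$ with

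$$\dim\Pi\ge m+1-|J|,\qquad \nu r''_{uu}\ge0\ \text{ on }\Pi.\tag{7}$$

This property depends only on the values of $(r,r'_u,r''_{uu})$ at the point.

**Proposition 1.** *The set of triples $(r,r'_u,r''_{uu})$ with $r\in C_r$ for which index regularity fails is closed.*

**Proof.** Take a convergent sequence of such triples, with active sets $J_i$, unit multipliers $\nu_i$ and subspaces $\Pi_i$. For large $i$, the set $J_i$ lies in the active set $J$ of the limit. Intersect $\Pi_i$ with the kernels of the gradients indexed by $J\setminus J_i$. The result has dimension at least $m+1-|J|$. Passing to convergent subsequences of multipliers and subspaces gives (7) for the limit. $\square$

The Legendre condition will be stated through the set

$$M(\zeta,\psi):=\Big\{\nu\in N(\zeta):\ \mathcal H'_u=\nu r'_u,\ \ \operatorname{ind}_{T(\zeta)}\big(\nu r''_{uu}-\mathcal H''_{uu}\big)\le\max\{d(\zeta)-1,0\}\Big\},$$

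where the derivatives are evaluated at $(\zeta,\psi)$. For fixed $\zeta$, its graph in $(\psi,\nu)$ is closed.

Inequalities can be eliminated by vector slacks. For $j\le q_1$, introduce a new control $b_j\in\mathbb R^{q+1}$ and replace $r^j\le0$ by $r^j+|b_j|^2=0$.

**Proposition 2.** *A feasible point of the resulting equality system is index-regular if and only if its projection to $\Sigma$ is. The sets $M$ at the two points coincide.*

**Proof.** Stationarity in $b_j$ means $\nu^jb_j=0$, that is, $\nu^j=0$ for $j\notin J$. Hence the corank is unchanged. The kernel of the new Jacobian projects onto the space of all $(\xi,(\eta_j))$ with $\xi\in T$ and $\eta_j\in\mathbb R^{q+1}$, where $j$ runs over the active inequalities. The new Hessian is the pull-back of the old one plus $2\sum\nu^j|\eta_j|^2$. Its index is therefore the old index plus $q+1$ times the number of $j\le q_1$ with $\nu^j<0$. Both assertions follow, because $d\le q$. $\square$

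For the rest of this section, let $q_1=0$. The next lemma is the geometric basis of the article.

**Lemma 1.** *Let $\zeta^*\in\Sigma$ be index-regular, with $T=T(\zeta^*)$ and $d=d(\zeta^*)\ge1$. Let $B$ be a quadratic form on $\mathbb R^m$ with $\operatorname{ind}_TB\ge d$. Let $\zeta_i=(x_i,u_i,t_i)\to\zeta^*$, where $\zeta_i$ need not lie in $\Sigma$.*

*Then, along a subsequence, there are vectors $\xi_i\ne0$ with $\xi_i\to0$, $\xi_i/|\xi_i|\to\xi$ and $B[\xi]^2<0$, such that one of the following holds for all $i$:*

*(a) $r'_u(\zeta_i)\xi_i=0$;*

*(b) $r(x_i,u_i+\xi_i,t_i)=r(\zeta_i)$.*

**Proof.** Put $L=r'_u(\zeta^*)$, $Q=r''_{uu}(\zeta^*)$ and $Y=\{\mu:\mu L=0\}$, so that $\dim Y=d$. Consider the algebraic cone

$$Z=\{\xi\in T:\ \mu Q[\xi]^2=0\ \ \forall\mu\in Y\}.$$

We claim that $\dim Z\le\dim T-d$. This is clear on the part where its $d$ equations have independent differentials. Any other point of $Z$ lies in the kernel of $\mu Q|_T$ for some unit $\mu\in Y$. Both $\mu Q$ and $-\mu Q$ have index at least $d$ on $T$, so this kernel has codimension at least $2d$. The union of the kernels thus has dimension at most $\dim T-2d+(d-1)$, which proves the claim.

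Consequently, a generic $d$-dimensional subspace of $T$ meets $Z$ only at $0$. Choose such a subspace $E_0$ on which $B$ is negative definite. Let $E_1=T^\perp$ and $E=E_0\oplus E_1$. Then $\dim E=q$.

Define $F(\xi)=r(x^*,u^*+\xi,t^*)$ on $E$. For $\xi_0\in E_0$ and $\xi_1\in E_1$, as $\varepsilon\to0$,

$$\varepsilon^{-2}F(\varepsilon\xi_0+\varepsilon^2\xi_1)\to F_0(\xi_0,\xi_1):=L\xi_1+\tfrac12Q[\xi_0]^2$$

uniformly on the unit ball of $E$. The mapping $F_0$ vanishes only at the origin, and it is even in $\xi_0$. The preimages of a small regular value outside $\operatorname{im}L$ have $\xi_0\ne0$, so they occur in pairs. Hence $F_0$ has even degree on the ball. For small $\varepsilon$, it follows that $F$ has no zeros on the boundary of

$$V_\varepsilon=\{\varepsilon\xi_0+\varepsilon^2\xi_1:\ |\xi_0|^2+|\xi_1|^2\le1\}$$

and has even degree on $V_\varepsilon$.

If $r'_u(\zeta_i)|_E$ is singular for infinitely many $i$, choose $\xi_i$ of length $1/i$ in its kernel. This gives (a). Otherwise, $0$ is a nondegenerate zero of

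$$F_i(\xi)=r(x_i,u_i+\xi,t_i)-r(\zeta_i),\qquad\xi\in E,$$

for all large $i$. Since $F_i\to F$ locally uniformly, the degree of $F_i$ on a fixed small $V_\varepsilon$ is eventually even. So $F_i$ has a second zero there. A diagonal choice gives (b) with $\xi_i\to0$.

In either case, a limit $\xi$ of $\xi_i/|\xi_i|$ lies in $E\cap\ker L=E_0$. Therefore $B[\xi]^2<0$. $\square$

Let $0<\rho\le1$, and let $h$ be a $C^2$ function on the closed ball $B_\rho(u)$. Call the quadruple $(\zeta,\rho,h,\nu)$ *extremal* if:

(i) $h'(u)=\nu r'_u(\zeta)$;

(ii) $\nu r''_{uu}(\zeta)-h''(u)\ge0$ on $\ker r'_u(\zeta)$;

(iii) $h(v)\le h(u)$ whenever $v\in B_\rho(u)$ and $r(x,v,t)=r(\zeta)$.

These properties are preserved when $(h,\nu)$ is multiplied by a positive number. They hold with $\nu=K(r(\zeta)-y)$ whenever $K>0$, $y\in\mathbb R^q$, and $u$ maximizes

$$h(v)-\tfrac K2|r(x,v,t)-y|^2\quad\text{over }B_\rho(u).$$

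**Lemma 2.** *(a) Let $\Gamma'$ be a compact set of index-regular points. There are $c,\varepsilon>0$ such that every extremal quadruple with $\operatorname{dist}(\zeta,\Gamma')\le\varepsilon$ satisfies*

$$|\nu|\le c\Big(\rho^{-1}|h'(u)|+\max_{B_\rho(u)}|h''|\Big).\tag{8}$$

*(b) Let $(\zeta_i,\rho,h_i,\nu_i)$ be extremal, with $\rho$ fixed. Suppose that $\zeta_i$ tends to an index-regular point $\zeta^*$, that $\nu_i\to\nu$, and that $h_i\to h$ in $C^2$ near $u^*$. Then, at $\zeta^*$,*

$$h'=\nu r'_u,\qquad\operatorname{ind}_T(\nu r''_{uu}-h'')\le\max\{d-1,0\}.$$

**Proof.** (a) Suppose not. After normalization and passage to a subsequence, there are extremal quadruples with

$$\zeta_i\to\zeta^*\in\Gamma',\quad|\nu_i|=1,\quad\nu_i\to\nu,\quad|h_i'(u_i)|=o(\rho_i),\quad\max|h_i''|\to0.$$

By (i), $\nu$ is a singular multiplier at $\zeta^*$. Thus Lemma 1 applies to $B=\nu r''_{uu}(\zeta^*)$. Its alternative (a) contradicts (ii). In alternative (b), multiply the equality by $\nu_i$, expand, and use (i). This gives

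$$h_i'(u_i)\xi_i=-\big(\tfrac12\nu r''_{uu}(\zeta^*)[\xi]^2+o(1)\big)|\xi_i|^2.\tag{9}$$

The coefficient of $|\xi_i|^2$ has a positive limit. Hence $|\xi_i|=O(|h_i'(u_i)|)\le\rho_i$ for large $i$. Moreover, $h_i(u_i+\xi_i)>h_i(u_i)$, because $\max|h_i''|\to0$. This contradicts (iii).

(b) The equality follows from (i). Put $B=\nu r''_{uu}(\zeta^*)-h''(u^*)$. If $d=0$, then $\ker r'_u(\zeta_i)\to T$, and (ii) gives $B\ge0$ on $T$. If $d\ge1$ and $\operatorname{ind}_TB\ge d$, apply Lemma 1. Again, its first alternative contradicts (ii). In the second, (9) yields

$$h_i(u_i+\xi_i)-h_i(u_i)=-\big(\tfrac12B[\xi]^2+o(1)\big)|\xi_i|^2>0,$$

contrary to (iii). $\square$

Local maximality would not suffice for (8). On the hyperbola $u_1u_2=x>0$, the function $u_1+u_2$ has a local maximum at $(-\sqrt x,-\sqrt x)$, with the unbounded multiplier $-1/\sqrt x$. Lemma 1 finds a better point on the other branch.

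**Lemma 3.** *Let $\Gamma'$ be a compact set of index-regular points. If $\operatorname{dist}(\zeta,\Gamma')$ and $\delta=|r(\zeta)-y|$ are sufficiently small, then there is $v$ with $r(x,v,t)=y$ and $|v-u|\le\mathrm{const}\sqrt\delta$. The constant depends only on $r$ and $\Gamma'$.*

**Proof.** Let $\delta>0$ and $K=8c/\delta$, with $c$ from (8). Let $v$ maximize $-|v-u|^2-\frac K2|r(x,v,t)-y|^2$ over $\mathbb R^m$. Comparison with $u$ gives $|v-u|^2\le4c\delta\le1$. Estimate (8) with $\rho=1$ gives $K|r(x,v,t)-y|\le4c$, so the residual is at most $\delta/2$.

Repeat the construction from $v$. The steps are bounded by a geometric series with sum $\mathrm{const}\sqrt\delta$. Hence the iterates stay where (8) is valid and converge to a solution. $\square$

## 4. Main Result

Return to Problem (1), with arbitrary $q_1$ and $q_2$. For $\delta z=(\delta x_-,\delta u)\in\mathbb R^n\times L_2$, let $\delta x$ solve

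$$\dot{\delta x}=f'_x\delta x+f'_u\delta u,\qquad\delta x(t_-)=\delta x_-.$$

Write $w=(x,u)$, $\delta w=(\delta x,\delta u)$ and $\delta p=(\delta x(t_-),\delta x(t_+))$. Let $\mathcal K_0$ consist of those $\delta z$ with $\delta u\in L_\infty$ such that, for some $\tau>0$,

$$\varphi'\delta p\le0,\qquad e+\tau e'\delta p\in C_e,\qquad r+\tau r'_w\delta w\in C_r\ \text{ a.e.}$$

Let $\mathcal K$ be the closure of $\mathcal K_0$ in $\mathbb R^n\times L_2$. For multipliers $(\lambda,\psi,\nu)$, define

$$\Omega[\delta z]^2:=\mathcal L''_{pp}(\bar p,\lambda)[\delta p]^2+\int_{t_-}^{t_+}\big(\nu r''_{ww}-\mathcal H''_{ww}\big)[\delta w]^2\,dt.$$

**Theorem 1.** *Let $(\bar x,\bar u)$ be an optimal process in Problem (1), and suppose that it is index-regular.*

*Then it satisfies the maximum principle. Moreover, there is a constant $c$ such that, for every $\delta z\in\mathcal K$, the multipliers can be chosen to satisfy*

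$$|\nu(t)|\le c|\psi(t)|,\qquad\nu(t)\in\operatorname{conv}M(\bar\zeta(t),\psi(t))\quad\text{for a.a. }t,\tag{10}$$

$$\Omega[\delta z]^2\ge0.\tag{11}$$

Where $d\le1$, the set $M$ is convex. There, (10) gives the Legendre condition $\nu r''_{uu}-\mathcal H''_{uu}\ge0$ on $T$.

We use the Borwein–Preiss principle ([19], Theorem 2.5.2), with the squared distance as gauge and weights $2^{-j-1}\tau$, $j\ge0$. In this form it reads as follows. Let $X$ be a closed subset of a closed bounded convex set $X'$ in a Hilbert space. Let $\Phi:X\to[0,\infty]$ be lower semicontinuous, with $\Phi(a_0)\le\tau^2$. Then there are $a\in X$ and $\tilde a\in X'$ such that $\Phi(a)\le\tau^2$, $\|a-a_0\|^2\le2\tau$, and $a$ minimizes $\Phi+\tau\|\cdot-\tilde a\|^2$ on $X$.

**Proof of Theorem 1.** The proof has five stages. Until the end of the last one, $\delta z\in\mathcal K_0$ is fixed. Note that $0\in\mathcal K_0$.

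STAGE 1. We first expand the constraints and eliminate the inequalities. Put $E(p)=(\varphi(p)-\varphi(\bar p),e(p))$ and $C_E=(-\infty,0]\times C_e$. Let $\chi_2$ solve

$$\dot\chi_2=f'_x\chi_2+\tfrac12f''_{ww}[\delta w]^2,\qquad\chi_2(t_-)=0.$$

Define $y=(y_e,y_r)$ by

$$y_e=E'_{x_+}\chi_2(t_+)+\tfrac12E''[\delta p]^2,\qquad y_r=r'_x\chi_2+\tfrac12r''_{ww}[\delta w]^2\in L_\infty.$$

For any triple satisfying (2) and (3), integrating the derivative of $\langle\psi,\chi_2\rangle$ gives

$$\langle\lambda,y_e\rangle+\int\langle\nu,y_r\rangle\,dt=\tfrac12\Omega[\delta z]^2.\tag{12}$$

Introduce the slacks of Proposition 2. For small $\tau\ge0$, let $z_\tau$ consist of the initial point $\bar x_-+\tau\delta x_-$, the control $\bar u+\tau\delta u$, and the slacks

$$b_j=\Big(\sqrt{-r^j-\tau(r^j)'_w\delta w},\,0,\dots,0\Big).$$

The pair $\bar z:=z_0$ is optimal and index-regular in the extended problem. By Proposition 2, it suffices to find multipliers for that problem. From now on, the slacks are included in $u$, and $q_1=0$.

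For $z=(x_-,u)$, with trajectory $x(\cdot)$ and endpoints $p$, set

$$\mathcal F(z)=\big(E(p),\,r(x(\cdot),u(\cdot),\cdot)\big)\in\mathbb R^{1+k}\times L_2,\qquad\mathcal C=C_E\times\{0\}.$$

Taylor's formula and the definition of $\mathcal K_0$ give

$$z_\tau\to\bar z\ \text{ in }\mathbb R^n\times L_\infty,\qquad\operatorname{dist}\big(\mathcal F(z_\tau)-\tau^2y,\,\mathcal C\big)=o(\tau^2).\tag{13}$$

STAGE 2. Next, we construct an auxiliary problem. Consider the pairs $(u,t)$ with $t\in[t_-,t_+]$ and $u\in U(\bar x(t),t)$. Let $R$ consist of those for which $(\bar x(t),u,t)$ is index-regular, and let $S$ consist of the others. By Proposition 1, $S$ is closed and $R$ is a countable union of compact sets.

Let $G_0\subseteq R$ be the projection of $\Gamma$. Fix $\rho_0\in(0,1]$ such that the closed $2\rho_0$-neighborhood of $G_0$ misses $S$, and such that (8) holds within distance $2\rho_0$ of $\Gamma$.

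Take $\gamma\in(0,1)$ and a compact set $G$ with $G_0\subseteq G\subseteq R$. Choose a smooth, compactly supported function $\chi(u,t)$ with values in $[0,1]$ and support disjoint from $S$. Require that $\chi=1$ near $G$ and on the $2\rho_0$-neighborhood of $G_0$. Define the barrier

$$\omega:=\chi^{-4}-1\in[0,\infty].$$

The set

$$\Gamma':=\{(\bar x(t),u,t)\in\Sigma:\ t\in[t_-,t_+],\ (u,t)\in\operatorname{supp}\chi\}$$

is compact and consists of index-regular points.

Choose $R_0$ with $|u|\le R_0$ on $\operatorname{supp}\chi$. Let $\mathcal Z$ be the set of $z$ with $|u(t)|\le R_0$ a.e. that lie in a small closed ball about $\bar z$ in $\mathbb R^n\times L_2$. By Gronwall's inequality, the ball can be chosen so that all trajectories exist and lie in the neighborhood where $\bar x$ is optimal. The mapping $\mathcal F$ is continuous on $\mathcal Z$.

Let $\mathbf e$ be the unit vector in the cost component. For small $\tau>0$, put

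$$D(z,s):=\operatorname{dist}\big(\mathcal F(z)+\tau^3\mathbf e-sy,\ \mathcal C\big),\qquad X:=\{(z,s)\in\mathcal Z\times[0,1]:\ D(z,s)\le\gamma s\}.$$

The set $X$ is closed. By optimality, it has no point with $s=0$. By (13), it contains $(z_\tau,\tau^2)$. The functional $\Phi=s+\int\omega(u(t),t)\,dt$ is lower semicontinuous by Fatou's lemma, and equals $\tau^2$ at that point.

Apply the variational principle along a sequence $\tau_i\to0$. We obtain points $(z_i,s_i)$ with

$$z_i\to\bar z,\qquad s_i>0,\qquad s_i+\int\omega(u_i(t),t)\,dt\le\tau_i^2.\tag{14}$$

Each minimizes $s+\tau_i(s-\tilde s_i)^2+W_i(z)$ over the corresponding set $X$, where

$$W_i(z)=\int\omega(u(t),t)\,dt+\tau_i\|z-\tilde z_i\|^2,\qquad(\tilde z_i,\tilde s_i)\in\mathcal Z\times[0,1].$$

Let $x_i$ and $p_i$ be the trajectory and endpoints of $z_i$, and put $\zeta_i(t)=(x_i(t),u_i(t),t)$. Then $x_i\to\bar x$ uniformly. For large $i$, the ball constraint in $\mathcal Z$ is inactive.

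STAGE 3. We derive necessary conditions for $(z_i,s_i)$. The derivative $\kappa_i$ of $s+\tau_i(s-\tilde s_i)^2$ at $s_i$ lies in $[1/2,3/2]$ for large $i$. Therefore

$$D_i:=D(z_i,s_i)=\gamma s_i>0,$$

since otherwise $s_i$ could be lowered. Let $(\lambda_i,\nu_i)$ be the gradient of the distance to $\mathcal C$ at $\mathcal F(z_i)+\tau_i^3\mathbf e-s_iy$. Then

$$|\lambda_i|^2+\|\nu_i\|_{L_2}^2=1,\qquad\nu_i(t)=\frac{r(\zeta_i(t))-s_iy_r(t)}{D_i}.\tag{15}$$

The vector $\lambda_i$ is normal to $C_E$ at a point tending to $E(\bar p)$. Define $\beta_i$ by

$$\kappa_i\beta_i=\langle\lambda_i,y_e\rangle+\int\langle\nu_i,y_r\rangle\,dt+\gamma.\tag{16}$$

The derivative of $D-\gamma s$ with respect to $s$ equals $-\kappa_i\beta_i$. Since $s_i$ cannot be lowered, $\beta_i\ge0$. By (15), the sequence $\beta_i$ is bounded.

Consider a variation of $z_i$ of size $\varepsilon\downarrow0$, of one of two kinds. The first is a shift of the initial point. The second is a needle with value $v$, where $\chi(v,t)>0$, at a common Lebesgue point $t$ of $u_i$, $\tilde u_i$, $y_r$ and $\omega(u_i(\cdot),\cdot)$. Let $\varepsilon\Delta D$ and $\varepsilon\Delta W$ be the first-order increments of $D(\cdot,s_i)$ and $W_i$.

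At the same time, replace $s_i$ by $s_i+\varepsilon\sigma$, with $\sigma\in\mathbb R$. If $\Delta D<\kappa_i\beta_i\sigma$, the new pair lies in $X$ for small $\varepsilon$. Hence $\kappa_i\sigma+\Delta W\ge0$. For $\beta_i>0$, let $\kappa_i\sigma\downarrow\Delta D/\beta_i$. For $\beta_i=0$, the arbitrariness of $\sigma$ excludes $\Delta D<0$. In both cases,

$$\Delta D+\beta_i\Delta W\ge0.\tag{17}$$

Let $\psi_i$ solve the following equation along $\zeta_i(\cdot)$:

$$\dot\psi_i=-\psi_if'_x+\nu_ir'_x,\qquad\psi_i(t_+)=-\mathcal L'_{x_+}(p_i,\lambda_i).$$

By (15), the functions $\psi_i$ are uniformly bounded and equicontinuous. For a shift $\eta$ of the initial point, the adjoint equation gives $\Delta D=\langle\mathcal L'_{x_-}(p_i,\lambda_i)-\psi_i(t_-),\eta\rangle$. So (17) yields

$$\psi_i(t_-)=\mathcal L'_{x_-}(p_i,\lambda_i)+O(\tau_i).$$

For a needle, $\Delta D$ is the increment, from $u_i(t)$ to $v$, of $-\mathcal H+|r-s_iy_r|^2/(2D_i)$. Thus (17) says that, for a.a. $t$, the point $u_i(t)$ maximizes

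$$h_{i,t}(v)-\frac1{2D_i}\big|r(x_i(t),v,t)-s_iy_r(t)\big|^2\tag{18}$$

over the open set $\{v:\chi(v,t)>0\}$, where

$$h_{i,t}(v)=\mathcal H(x_i(t),v,\psi_i(t),t)-\beta_i\omega(v,t)-\beta_i\tau_i|v-\tilde u_i(t)|^2.$$

In particular, $(\zeta_i(t),\rho,h_{i,t},\nu_i(t))$ is extremal for every $\rho\le1$ such that $B_\rho(u_i(t))$ lies in this set.

STAGE 4. We estimate $\nu_i$. In this stage, the symbols $\mathrm{const}$ and $o(1)$ are uniform in $t$ outside a null set.

Let $(v,t)\in G$. Lemma 3 gives $v_i$ with $r(x_i(t),v_i,t)=s_iy_r(t)$ and $|v_i-v|=o(1)$, uniformly in $v$. For large $i$, we have $\omega(v_i,t)=0$. Comparing $u_i(t)$ with $v_i$ in (18), we obtain

$$\frac{|r(\zeta_i(t))-s_iy_r(t)|^2}{2D_i}+\beta_i\omega(u_i(t),t)\le\mathcal H(x_i,u_i,\psi_i,t)-\mathcal H(x_i,v,\psi_i,t)+o(1).\tag{19}$$

Take $v=\bar u(t)$. The right-hand side is bounded, while $D_i\to0$. Hence $r(\zeta_i(t))=o(1)$. By compactness, $\operatorname{dist}(\zeta_i(t),\Gamma')=o(1)$. Writing $\theta_i(t)=\chi(u_i(t),t)$, we also obtain $\beta_i\theta_i^{-4}\le\mathrm{const}$.

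Apply (8) for $\Gamma'$, with $\rho$ a small fixed multiple of $\theta_i(t)$. On this ball, $\chi\ge\theta_i/2$. Therefore $|\omega'_u|\le\mathrm{const}\,\theta_i^{-5}$ and $|\omega''_{uu}|\le\mathrm{const}\,\theta_i^{-6}$ there. It follows that $|\nu_i|\le\mathrm{const}\,\theta_i^{-2}$, that is,

$$|\nu_i(t)|^2\le\mathrm{const}\,\big(1+\omega(u_i(t),t)\big).$$

The measure of $A_i=\{t:|u_i(t)-\bar u(t)|>\rho_0\}$ tends to zero. Together with (14), this gives

$$\int_{A_i}|\nu_i|^2\,dt\to0.\tag{20}$$

For $t\notin A_i$, the barrier vanishes on $B_{\rho_0}(u_i(t))$. Estimate (8), now for $\Gamma$ and $\rho=\rho_0$, yields

$$|\nu_i(t)|\le c|\psi_i(t)|+o(1).\tag{21}$$

The constant $c$ does not depend on $G$, $\gamma$ or $\delta z$.

STAGE 5. We pass to the limit. Along a subsequence, $\lambda_i\to\lambda$, $\psi_i\to\psi$ uniformly, $\nu_i\to\nu$ weakly in $L_2$, and $u_i\to\bar u$ a.e. The limit satisfies (2), (3) and the conditions on $\lambda$ in (6). By (19), inequality (4) holds for a.a. $t$ and all $u$ with $(u,t)\in G$.

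For a.a. $t$, Estimate (21) and Lemma 2(b) show that $\nu_i(t)$ is bounded and that its cluster points lie in the compact set

$$M_c(t,\psi(t)):=\{\mu\in M(\bar\zeta(t),\psi(t)):\ |\mu|\le c|\psi(t)|\}.$$

By Mazur's lemma, convex combinations of the tails of $\{\nu_i\}$ converge to $\nu$ a.e. Therefore

$$\nu(t)\in\operatorname{conv}M_c(t,\psi(t))\quad\text{for a.a. }t.\tag{22}$$

This implies (5), (10) and the rest of (6).

From (15), (20) and (21), we have $1\le|\lambda|^2+c^2\|\psi\|_{L_2}^2$. On the other hand, (2), (3), (10) and Gronwall's inequality bound $\|\psi\|_C$ by a fixed multiple of $|\lambda|$. Hence $|\lambda|\ge c_1>0$, with $c_1$ independent of $G$ and $\gamma$. Normalize the triple by $|\lambda|=1$. Since $\beta_i\ge0$, Formulas (12) and (16) give

$$\Omega[\delta z]^2\ge-2\gamma/c_1.$$

The set of normalized triples satisfying (2), (3), (6) and (22) is sequentially compact, with uniform convergence of $\psi$ and weak-$*$ convergence of $\nu$. Indeed, $\nu$ and $\dot\psi$ are uniformly bounded. Inclusion (22) passes to the limit by Mazur's lemma and the upper semicontinuity of $M_c(t,\cdot)$.

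Let $G$ run through an increasing sequence exhausting $R$, and let $\gamma\to0$. A limit triple satisfies (11), and it satisfies (4) at all index-regular points. By continuity, (4) holds on $\Theta$. Finally, the same compactness extends the assertion from $\mathcal K_0$ to $\mathcal K$, because $\Omega$ is continuous under these convergences combined with strong convergence of $\delta z$. $\square$

**Example 3.** Let $x\in\mathbb R$, $\dot x=0$ and $u_1u_2=x$. Minimize

$$\alpha x(0)+\tfrac12\int_0^1|u|^2\,dt,$$

writing the integral as an additional state. For fixed $x$, the least cost is $\alpha x+|x|$. So the zero process is optimal if and only if $|\alpha|\le1$. Along it, $r'_u\equiv0$, and it is index-regular.

With $\lambda^0=1$, Conditions (2) and (3) give $\int_0^1\nu\,dt=\alpha$, while $M=[-1,1]$. Thus the conditions of Theorem 1 single out exactly the values of $\alpha$ for which the process is optimal.

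## 5. Necessity of the Index Condition

We now show that index regularity cannot be weakened. The following definition describes the property in question.

**Definition 3.** *Let $O$ be an open set in the space of $(x,u,t)$. The maximum principle is valid for $r$ in $O$ if it holds for every optimal process with $\Gamma\subset O$, in every problem of the form (1) with mixed constraints $r$ and data satisfying (H1). The time interval is arbitrary. The problem may have further state variables that do not enter $r$; these are disregarded in the inclusion $\Gamma\subset O$.*

**Theorem 2.** *Suppose that $q_2\le m$.*

*(a) A point $\zeta^*\in\Sigma$ is index-regular if and only if there are a bounded open neighborhood $O$ of $\zeta^*$ and $\varepsilon>0$ such that the maximum principle is valid in $O$ for every $C^2$ mapping $\tilde r$ with $\|\tilde r-r\|_{C^2(O)}<\varepsilon$.*

*(b) There is a residual set of mappings $r$ in the Whitney $C^\infty$ topology with the following property. For every open set $O$, the maximum principle is valid for $r$ in $O$ if and only if all points of $\Sigma\cap O$ are index-regular.*

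Call $\zeta\in\Sigma$ a *nondegenerate phase point* if $d(\zeta)=1$ and there is a singular multiplier $\nu$ such that:

- $\nu^j>0$ for every active inequality;
- $\nu r''_{uu}$ is positive definite on $T(\zeta)$;
- $\nu r'_x\ne0$.

Two auxiliary assertions precede the proof.

**Lemma 4.** *Let $q_2\le m$. The 2-jet of $r$ at a point of $\Sigma$ that is not index-regular is a limit of 2-jets of nondegenerate phase points.*

**Proof.** We first reduce to the case $|J|\le m+1$. Suppose that $|J|>m+1$. If the gradients of the equalities are dependent, there is a singular multiplier supported on the equalities. Otherwise, apply Carathéodory's theorem in the quotient by their span. It gives a singular multiplier supported on the equalities and at most $m-q_2+1$ inequalities. In either case, slightly lower the values of other active inequalities so that exactly $m+1$ constraints remain active. Then (7) holds with $\Pi=\{0\}$.

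Now let $|J|\le m+1$. Take $\nu$ and $\Pi$ from (7), with $\dim\Pi=m+1-|J|$, and put $L=(r^J)'_u$. Choose $\nu'$ close to $\nu$, supported in $J$ and positive on the active inequalities. Let $P$ be the orthogonal projection of $\mathbb R^J$ onto $\ker\nu'$. Then $PL$ is close to $L$ and vanishes on $\Pi$.

Both $\Pi^\perp$ and $\ker\nu'$ have dimension $|J|-1$. Hence $PL$ can be approximated by a mapping with kernel $\Pi$ and image $\ker\nu'$. Use this mapping as the new Jacobian. Add a small multiple of $\xi\mapsto(\nu')^{\mathsf T}|\xi|^2$ to $r''_{uu}$, so that $\nu'r''_{uu}$ becomes positive definite on $\Pi$. Finally, perturb $r'_x$ so that $\nu'r'_x\ne0$. $\square$

**Lemma 5.** *Let $q_2\le m$, let $r\in C^\infty$, and let $\zeta^*$ be a nondegenerate phase point. For every neighborhood $O$ of $\zeta^*$, there is a problem with $C^\infty$ data, mixed constraints $r$ and one further state variable, which has a globally optimal process with the following properties:*

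- *$\Gamma\subset O$, and the active gradients are linearly independent for all $t>t_-$;*
- *Conditions (2), (3), (5) and (6) have only the zero solution, even with $\nu\in L_1$.*

**Proof.** Let $j_0$ be an active inequality, if there is one. Otherwise, let $j_0$ be an equality with a nonzero component of the singular multiplier $\nu^*$, and change the sign of $r^{j_0}$ if necessary. Normalize so that $(\nu^*)^{j_0}=1$.

Consider the problem of minimizing $r^{j_0}(x,\cdot,t)$ subject to the other mixed constraints. At $\zeta^*$, it satisfies linear independence, strict complementarity and the second-order sufficient condition. By the standard sensitivity theorem [20], there is a closed ball $V$ centered at $u^*$ in which this problem has a unique, smooth solution $u^\circ(x,t)$ for $(x,t)$ near $(x^*,t^*)$. Its value $g(x,t)$ is smooth, and

$$g(x^*,t^*)=0,\qquad g'_x(x^*,t^*)=\nu^*r'_x(\zeta^*)\ne0.$$

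In particular,

$$g(x,t)>0\quad\Longrightarrow\quad U(x,t)\cap V=\emptyset.\tag{23}$$

Choose $a\in\mathbb R^n$ with $g'_xa+g'_t=-2$ at $(x^*,t^*)$. On a short interval $[t^*,t^*+\ell]$, put $\bar x(t)=x^*+(t-t^*)a$. Then $g(\bar x(t),t)<0$ for $t>t^*$.

If $j_0$ is an inequality, set $\bar u(t)=u^\circ(\bar x(t),t)$. Otherwise, no inequality is active, and the other equalities define a manifold of dimension $m-q_2+1\ge1$. By the Morse lemma with parameters, it has coordinates $\eta$ in which $r^{j_0}=g+|\eta|^2$. In this case, define $\bar u(t)$ by $\eta=(\sqrt{-g},0,\dots,0)$. In both cases, $\bar u$ is continuous and admissible, $\bar u(t^*)=u^*$, and the active gradients are independent for $t>t^*$.

Take a smooth function $\kappa(u)\ge0$ that vanishes near $u^*$ and equals $4$ outside $V$. Decrease $\ell$ so that $\Gamma\subset O$ and $\kappa$ vanishes near the values of $\bar u$. Also arrange, for a small $\varepsilon>0$ and all $|x_--x^*|\le\varepsilon$, that

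$$-3\le\frac d{dt}\,g\big(x_-+(t-t^*)a,\,t\big)\le-1\ \text{ on }[t^*,t^*+\ell],\qquad g(x_-,t^*)<3\ell.$$

Extend $g$ smoothly outside the region used. Consider the problem

$$
\begin{cases}
\text{Minimize} & x^{n+1}_+-x^{n+1}_--g(x_-,t^*)\\
\text{subject to} & \dot x=a,\quad\dot x^{n+1}=\kappa(u),\\
& |x_--x^*|^2\le\varepsilon^2,\quad u(t)\in U(x(t),t).
\end{cases}
$$

The reference process, with $\bar x^{n+1}\equiv0$, has zero cost. Take any feasible process and put $g_0=g(x_-,t^*)$. If $g_0\le0$, its cost is nonnegative. If $g_0>0$, then (23) forces $u(t)\notin V$ a.e. on an interval of length $g_0/3$. The cost is then at least $4g_0/3-g_0>0$. So the reference process is globally optimal.

Along this process, $\mathcal H'_u=0$. Conditions (5), (6) and linear independence give $\nu=0$ a.e. Hence $\psi$ is constant. The endpoint constraint is inactive, so $\lambda_1=0$. The first $n$ components of (3) now give $\lambda^0g'_x(x^*,t^*)=0$. Thus $\lambda=0$ and $\psi=0$. $\square$

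**Proof of Theorem 2.** (a) Let $\zeta^*$ be index-regular. By Proposition 1, there are $O$ and $\varepsilon$ such that, for every $\tilde r$ in question, all its feasible points in $O$ are index-regular. Further state variables do not affect this property. Theorem 1 then applies.

Conversely, suppose that $\zeta^*$ is not index-regular, and let $O$ and $\varepsilon$ be given. Approximate $r$ in $C^2(O)$ by a smooth mapping. By Lemma 4, adding a small quadratic polynomial makes $\zeta^*$ a nondegenerate phase point of a smooth $\tilde r$ with $\|\tilde r-r\|_{C^2(O)}<\varepsilon$. By Lemma 5, the maximum principle is not valid for $\tilde r$ in $O$.

(b) The set $\mathcal P$ of 2-jets of nondegenerate phase points is semialgebraic. Choose a finite Whitney stratification of its closure in which $\mathcal P$ is a union of strata. By Thom's transversality theorem, the 2-jet extension of $r$ is transverse to all strata for a residual set of $r$. For a transverse mapping, the preimage of the closure of a stratum is the closure of its preimage. This is a consequence of the local triviality of Whitney stratifications ([21], Chapters I and II).

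For such $r$, Lemma 4 therefore shows that every point of $\Sigma$ that is not index-regular is a limit of nondegenerate phase points of $r$ itself. If $O$ contains such a point, Lemma 5 shows that the maximum principle is not valid in $O$. If it contains none, Theorem 1 applies. $\square$

## 6. Conclusions

For twice continuously differentiable data, the rank condition on the mixed constraints can be replaced by a pointwise index condition along the minimizer. The maximum principle keeps its classical multipliers and is accompanied by a Legendre-type condition and a second-order inequality. When $q_2\le m$, the index condition is also necessary, both for stability under $C^2$-small perturbations and for generic smooth constraints. It thus separates the phase points that need no singular multiplier from those near which, after an arbitrarily small perturbation, the classical maximum principle fails. Whether the bound of [1] on the index of the whole second variation has an analogue for index-regular processes remains open.
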